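# Ergodic Trajectory Design by Randomly Skewed Billiards: Optimal Coverage Rates for Learned Pushforward Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghazadeh, Malekzadeh, Ghasemi and Pishro-Nik design planar coverage trajectories by composing a latent ergodic path with a learned map. After $K$ cycles, their coverage error at confidence $1-\alpha$ is $O(\sqrt{\ln(2/\alpha)/K})$ plus an approximation floor. We replace the latent path by an explicit billiard-like path with random skew. For the same learned map, the statistical term becomes $O(\sqrt{\ln\ln(16/\alpha)}/K)$, simultaneously for all $K$. The root-mean-square statistical error is $O(1/K)$ for every square-integrable test function and every Borel map. Because this estimate needs no smoothness, a change of clock also removes the floor, provided the ratio of the target to the learned density is square-integrable and bounded below. Finally, we prove matching lower bounds for all planar trajectories of bounded average speed. The dependence on $K$ and $\alpha$ is optimal. For every square-integrable target density bounded below on a square, the optimal expected Wasserstein error of an open-ended trajectory has order $\sqrt{\ln T}/T$.

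## 1 Introduction

In ergodic coverage, a mobile agent must divide its time among the regions of a domain in the proportions given by a target distribution $f$. For a trajectory $\mathbf x(t)\in\mathbb R^2$, one asks that
$$
S_T(\varphi):=\frac1T\int_0^T\varphi(\mathbf x(t))\,dt\;\longrightarrow\;\int\varphi\,df
$$
for every bounded continuous $\varphi$. The speed of convergence determines how long a mission must last. When its duration is not known in advance, one trajectory must perform well at all times.

Aghazadeh et al. [1] take $\mathbf x=G_\theta(\mathbf z)$. Their latent path $\mathbf z$ makes independent radial excursions in an annulus $D_\delta$ of inner radius $\delta$, and $G_\theta$ is learned by flow matching. Their main result [1, Corollary 1] concerns an $L_\varphi$-Lipschitz function with $|\varphi|\le B_\varphi$. It states that, after $K$ cycles and with probability at least $1-\alpha$,
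$$
\Big|S_K(\varphi)-\int\varphi\,df\Big|\le B_\varphi\sqrt{\frac{2\ln(2/\alpha)}K}+L_\varphi\big(e^{L_v}\varepsilon_v+\eta_{\rm top}(\delta)\big).\tag{1}
$$
Here $L_v$ and $\varepsilon_v$ are the Lipschitz constant and error of the learned velocity field, and $\eta_{\rm top}(\delta)=O(\delta)$ accounts for the hole. The last parenthesis estimates the Wasserstein distance from the learned distribution to $f$. It does not decrease with $K$.

Uniform distribution theory offers faster rates, with logarithmic losses. Kronecker sequences integrate Lipschitz functions on the circle with error $O(\sqrt{\ln K}/K)$ [16]. Typical straight-line motions on the two-dimensional torus integrate a fixed $L^2$ function with error $\operatorname{polylog}(T)/T$ [3, 4]. These results do not determine the best rate available to a general trajectory.

**Our approach: fix the rotation number and randomize the geometry.** Each latent coordinate moves back and forth across $[0,1]$, and the two frequencies are in the golden ratio. The fractions of time spent on the outward and return legs are random. This spreads the Fourier energy of any fixed test function, so that little of it meets the resonant frequencies. A small random bend, repeated on every cycle, then gives very strong concentration.

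**Contributions.**

1. We prove a root-mean-square rate $O(1/T)$, with no logarithm and no regularity assumption on the map or the test function (Theorem 1).
2. For Lipschitz test functions, we reduce the confidence factor to $\sqrt{\ln\ln(16/\alpha)}$ and make the bound uniform in time (Theorem 2).
3. We remove the approximation floor for density ratios that are square-integrable and bounded below (Theorem 3).
4. We prove matching lower bounds for arbitrary trajectories of bounded average speed (Theorem 4).

Corollary 1 assembles these results into a replacement for (1).

**Notation.** Let $Q=[0,1]^2$, let $\pi_0$ be the uniform law on $Q$, and let $\mathbb T=\mathbb R/\mathbb Z$. We write $e(x)=e^{2\pi ix}$ and $\langle x\rangle=\operatorname{dist}(x,\mathbb Z)$. The occupancy measure of $\mathbf x$ is $\mu_T=T^{-1}\int_0^T\delta_{\mathbf x(t)}\,dt$. The distance $W_1(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over 1-Lipschitz $\varphi$. The letter $C$ denotes absolute constants. For $T>0$ and $0<\alpha<1$, put
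$$
\Gamma(T,\alpha)=\min\{\ln(T+3),\ \ln\ln(16/\alpha)\}.
$$

## 2 Problem Setup

### 2.1 The Latent Ergodic Trajectory

For $a\in[\frac13,\frac23]$, define the skew tent map $\Lambda_a:\mathbb T\to[0,1]$ by
$$
\Lambda_a(v)=\frac va\quad(0\le v\le a),\qquad \Lambda_a(v)=\frac{1-v}{1-a}\quad(a\le v\le1).
$$
Before the mission, draw the following variables independently:

- skews $a,b$, uniform on $[\frac13,\frac23]$;
- phases $v_0,u_0$, uniform on $[0,1)$;
- coefficients $\xi_{i,l}$ for $i\ge1$ and $0\le l\le2^i$, uniform on $[-1,1]$.

The coefficients define the *bend*
$$
\omega(y)=\sum_{i\ge1}8^{-i-1}\,\xi_{i,\lfloor2^iy\rfloor}\,\sin^2(\pi2^iy),\qquad 0\le y\le1 .
$$
With $\gamma=(1+\sqrt5)/2$, the latent trajectory $\mathbf z=(z_1,z_2)$ is
$$
z_1(t)=\Lambda_a(v_0+t),\qquad z_2(t)=\Lambda_b\big(u_0+\gamma t+\omega(z_1(t))\big).\tag{2}
$$
A *cycle* is one round trip of $z_1$. It takes unit time, so $K$ cycles correspond to $T=K$. The construction does not depend on $T$, $\alpha$ or $\varphi$.

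**Proposition 1 (Uniformity and kinematics).** For every $t$, the point $\mathbf z(t)$ has law $\pi_0$. Every realization is continuous, has speed at most $7$, and reflects at most $6T+5$ times during $[0,T]$. Between reflections, its velocity is $67$-Lipschitz.

The proof is in Appendix A. In the convention of [1], which accounts for reversals separately, the acceleration energy of (2) is $O(K)$. That of the radial path in [1] is $\Theta(K/\delta^4)$.

### 2.2 The Pushforward Map and the Clock

Given a Borel map $G:Q\to\mathbb R^2$, set
$$
\mathbf x(t)=G(\mathbf z(t)),\qquad \rho=G_\#\pi_0 .
$$
For continuous $G$, let $L_*$ be the larger of $\operatorname{diam}G(Q)$ and the Lipschitz constant of $G$ in its second variable. If $G$ is $L$-Lipschitz, then $L_*\le\sqrt2L$.

**Reusing a map trained on the annulus.** The map
$$
P_\delta(y)=\sqrt{\delta^2+(1-\delta^2)y_1}\,(\cos2\pi y_2,\sin2\pi y_2)
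$$
sends $\pi_0$ to the uniform law $\pi_0^\delta$ on $D_\delta$. If $G_\theta$ is $L$-Lipschitz on $D_\delta$, then $G=G_\theta\circ P_\delta$ has $\rho=G_{\theta\#}\pi_0^\delta$ and $L_*\le2\pi L$. Its trajectory has length at most $CL$ per cycle. These bounds do not depend on $\delta$, and no retraining is needed.

**Changing the clock.** A *clock density* is a Borel function $w\in L^2(Q)$ with $\int w\,d\pi_0=1$ and $w\ge\lambda$ for some $\lambda>0$. The function $H(s)=\int_0^sw(\mathbf z(r))\,dr$ is almost surely finite for all $s$, and it increases strictly to infinity. Define
$$
\mathbf x^w(t)=G\big(\mathbf z(H^{-1}(t))\big),\qquad \nu=G_\#(w\pi_0).
$$
We write $S_T^w$ and $\mu_T^w$ for the averages and occupancy of $\mathbf x^w$. If $G$ is $L$-Lipschitz, the speed of $\mathbf x^w$ is at most $7L/\lambda$.

## 3 Theoretical Guarantees

### 3.1 Mean-Square Convergence Rate

**Theorem 1 (Rate without regularity).** For every Borel map $G$, every Borel $\varphi\in L^2(\rho)$ and every $T>0$,
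$$
\Big(\mathbb E\Big|S_T(\varphi)-\int\varphi\,d\rho\Big|^2\Big)^{1/2}\le\frac{14\sqrt{\operatorname{Var}_\rho(\varphi)}}T .
$$

The proof (Appendix B) averages the resonant Fourier coefficients over the two skews.

**Interpretation.** The time spent in any fixed Borel region differs from its mean by at most $7$ in root mean square, however long the mission lasts. Since $S_T$ is unbiased, pooling $N$ independent agents divides the bound by $\sqrt N$.

### 3.2 High-Probability Convergence Rate

**Theorem 2 (Time-uniform rate).** Let $G$ be continuous, with $L_*<\infty$.

(a) For every realization and every $T>0$,
$$W_1(\mu_T,\rho)\le CL_*\frac{\sqrt{\ln(T+3)}}T .$$

(b) Let $\varphi$ be $L_\varphi$-Lipschitz and let $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for all $T>0$,
$$\Big|S_T(\varphi)-\int\varphi\,d\rho\Big|\le CL_*L_\varphi\frac{\sqrt{\Gamma(T,\alpha)}}T .$$

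The proof is in Appendix C. Part (a) is the known estimate for Kronecker sequences [9, 16], applied to the cycles of (2). Part (b) uses the bend to suppress all but $O(\ln\ln(16/\alpha))$ dyadic frequency scales.

### 3.3 Removing the Approximation Error

**Theorem 3 (Coverage with a changed clock).** Let $w$ be a clock density and let $T>0$.

(a) For Borel $G$ and Borel $\varphi$ with $|\varphi|\le B_\varphi$,
$$\Big(\mathbb E\Big|S_T^w(\varphi)-\int\varphi\,d\nu\Big|^2\Big)^{1/2}\le\frac{28B_\varphi\|w\|_2}T .$$

(b) If $G$ is $L$-Lipschitz on $Q$, then
$$\big(\mathbb E\,W_1(\mu_T^w,\nu)^2\big)^{1/2}\le CL\|w\|_2\frac{\sqrt{\ln(T+3)}}T .$$

(c) If $w$ is Lipschitz, Theorem 2 holds for $\mathbf x^w$ and $\nu$, with $C$ replaced by $C(\|w\|_\infty+\operatorname{Lip}w)$.

The proof is in Appendix D. If $(df/d\rho)\circ G$ is a clock density, choosing it as $w$ gives
$$
\nu=f,\qquad \|w\|_2^2=1+\chi^2(f\|\rho).\tag{3}
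$$
For a diffeomorphism $G$, this choice is $w=(f\circ G)\,|\det J_G|$, where $f$ also denotes the target's density. The training error then affects the constant and the speed, and leaves no floor.

### 3.4 Lower Bound for All Trajectories

The length of a path means its total variation. Jumps are allowed and count toward length, so the paths of [1] are included.

**Theorem 4 (Lower bound).** Let $f$ be a probability measure on $\mathbb R^2$ with a nonzero absolutely continuous part, and let $\bar v>0$. There are $c,T_0>0$, depending only on $f$ and $\bar v$, and an absolute constant $\alpha_0>0$, such that the following hold for $T\ge T_0$.

(a) Every path $\mathbf x:[0,T]\to\mathbb R^2$ of length at most $\bar vT$ satisfies
$$W_1(\mu_t,f)\ge c\,\frac{\sqrt{\ln T}}t$$
on a set of times $t\in(0,T]$ of measure at least $T/2$.

(b) Let $\mathbf x$ be any random path satisfying this length bound, and let $0<\alpha\le\alpha_0$. For each $t$ in a subset of $(0,T]$ of measure at least $T/3$, there is a nonrandom, compactly supported, 1-Lipschitz $\varphi$ such that
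$$\Pr\Big(\Big|S_t(\varphi)-\int\varphi\,df\Big|\ge c\,\frac{\sqrt{\Gamma(T,\alpha)}}t\Big)>\alpha .$$

The proof (Appendix E) starts from the fact that a path needs time of order $1/h$ to visit most cells of diameter $h$. The resulting errors at different scales are combined into one Lipschitz test function.

**Interpretation.** Taking $f=\rho$ shows that both parts of Theorem 2 are optimal in $T$ and $\alpha$ whenever $G$ is Lipschitz and $\rho$ has a density. This includes the learned diffeomorphisms of [1]. Neither feedback nor a different parametrization can improve these orders.

### 3.5 End-to-End Coverage Bound

**Corollary 1 (End-to-end bound).**

(i) Let $G_\theta$ be $L$-Lipschitz on $D_\delta$, let $G=G_\theta\circ P_\delta$, and let $\varphi$ be $L_\varphi$-Lipschitz with $|\varphi|\le B_\varphi$. With probability at least $1-\alpha$, for all $K\ge1$,
$$
\Big|S_K(\varphi)-\int\varphi\,df\Big|\le CLL_\varphi\frac{\sqrt{\min\{\ln(K+3),\ln\ln(16/\alpha)\}}}K+L_\varphi W_1(G_{\theta\#}\pi_0^\delta,f).\tag{4}
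$$
At any one fixed $K$, the same statement holds with first term $14B_\varphi/(K\sqrt\alpha)$.

(ii) Let $G$ be Borel. Suppose $f\ll\rho$, and $df/d\rho$ lies in $L^2(\rho)$ and is bounded below by a positive constant. Use the clock in (3). For each Borel $\varphi$ with $|\varphi|\le B_\varphi$ and each $T>0$, with probability at least $1-\alpha$,
$$
\Big|S^w_T(\varphi)-\int\varphi\,df\Big|\le\frac{28B_\varphi}T\sqrt{\frac{1+\chi^2(f\|\rho)}\alpha}.
$$

(iii) Let $f\in L^2(Q)$ be a probability density bounded below by a positive constant, and let $\bar v>0$. Taking the infimum over random trajectories $\mathbf x:[0,\infty)\to Q$ of speed at most $\bar v$,
$$
0<\inf_{\mathbf x}\ \limsup_{T\to\infty}\ \frac T{\sqrt{\ln T}}\,\mathbb E\,W_1(\mu_T,f)<\infty .
$$

*Proof.* For (i), combine Theorem 2(b) with $|\int\varphi\,d(\rho-f)|\le L_\varphi W_1(\rho,f)$. The fixed-$K$ version and (ii) follow from Theorems 1 and 3(a) by Chebyshev's inequality.

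For the upper bound in (iii), use Theorem 3(b) with $G=\mathrm{id}$ and $w=f$, and rescale time to meet the speed limit. For the lower bound, Theorem 4(a) gives $T^{-1}\int_0^Tt\,\mathbb EW_1(\mu_t,f)\,dt\ge\frac c2\sqrt{\ln T}$ for large $T$. The integrand is locally bounded, so the limit superior is at least $c/2$. ∎

The last term of (4) is the quantity that the last term of (1) estimates. To come within $\varepsilon$ of this floor, (1) requires order $\varepsilon^{-2}\ln(2/\alpha)$ cycles. Bound (4) requires order $\varepsilon^{-1}\sqrt{\ln\ln(16/\alpha)}$.

## 4 Comparison with Prior Methods

The table lists statistical errors, up to factors independent of $T$ and $\alpha$.

| Method | Test functions | Guarantee | Error |
|---|---|---|---|
| Independent radial cycles [1] | one bounded function | confidence $1-\alpha$, one time | $\sqrt{\ln(2/\alpha)/T}$ |
| Kronecker headings, via [16] | all Lipschitz functions | deterministic | $\sqrt{\ln T}/T$ |
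| Typical torus line [4] | one $L^2$ function | almost every direction | $(\ln T)^{3+\varepsilon}/T$ |
| Theorem 1 | one $L^2$ function | root mean square | $1/T$, optimal |
| Theorem 2(b) | one Lipschitz function | confidence $1-\alpha$, all times | $\sqrt{\Gamma(T,\alpha)}/T$, optimal |
| Theorem 3(b), $L^2$ densities bounded below | all Lipschitz functions | root mean square | $\sqrt{\ln T}/T$, optimal |

## 5 Related Work

**Ergodic coverage and flow matching.** The composition of a latent path with a learned map is taken from [1]. The factor $e^{L_v}$ in (1) comes from a Grönwall estimate of the kind proved by Benton, Deligiannidis and Doucet [5]. Matching a density by varying the speed along a sweep is the time-warping idea used by Malekzadeh, Ghasemi and Pishro-Nik [14]. Theorem 3 supplies optimal rates for it without smoothness of the density.

**Continuous uniform distribution.** The closest predecessor of Theorem 1 is Beck's work on superuniformity [3, 4], which showed that randomizing a motion can substitute for smoothness of the test function. For a fixed measurable set, most billiard paths have unnormalized error of order roughly $\sqrt{\ln T}$. Beck randomizes the direction, and hence the rotation number. We keep the rotation number badly approximable and randomize the skews, which removes the logarithm. Our paths are not specular billiards, and Theorem 1 is a mean-square statement, so it does not imply his pathwise theorems. Bounded errors for boxes and suitable polytopes were obtained by Drmota, by Grepstad and Larcher, and by Borda; see [7]. Our small-divisor estimate is classical [9].

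**Irregularities of distribution.** Graham [12] proved the sharp lower bound $\sqrt{\ln K}/K$, for infinitely many $K$, for point sequences on an interval or circle. His proof uses the methods of Roth [15] and Halász [13]. For curves tested against boxes, no analogous logarithmic loss is forced [7]. Theorem 4 shows that it is forced for planar curves tested against Lipschitz functions. Its proof combines Roth's empty-cell idea with a stopped multiscale test function, in the spirit of Ajtai, Komlós and Tusnády [2]. The smoothing argument for Theorem 3(b) follows Bobkov and Ledoux [6].

**Fixed-horizon approximation.** The works [8, 10, 11] approximate measures by curves designed for a given budget. That setting allows a better rate at one prescribed time: a sweep with $T$ parallel lanes approximates $\pi_0$ within $O(1/T)$. By Theorem 4, no trajectory maintains this accuracy throughout a mission.

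## 6 Conclusion

Changing only the latent path improves the statistical term of [1] to the best order attainable by any planar trajectory of bounded average speed. Changing the clock as well removes the approximation floor under an explicit condition on the density ratio.

**Limitations and future work.**

- The results are planar and theoretical. The constants are not optimized, and those in Theorem 4 are very small.
- The path has velocity reversals, as in [1], and a rough clock need not preserve acceleration bounds.
- For merely measurable test functions, the confidence dependence comes from Chebyshev's inequality and is not claimed to be optimal.
- A clock cannot reach target mass outside $G(Q)$. If that mass is $m$ and the target conditioned on $G(Q)$ satisfies the hypothesis of Corollary 1(ii), a bias of at most $2B_\varphi m$ remains.

## Appendix A: Proofs for Section 2.1

Splitting $\mathbb T$ at $a$ and substituting $y=\Lambda_a(v)$ gives, for integrable $g$ and $m\in\mathbb Z$,
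$$
\int_{\mathbb T}g(\Lambda_av)\,e(-mv)\,dv=\sum_{A\in\{a,a-1\}}|A|\int_0^1g(y)\,e(-mAy)\,dy.\tag{5}
$$
Define
$$F(v,u)=\big(\Lambda_av,\ \Lambda_b(u+\omega(\Lambda_av))\big),$$
so that $\mathbf z(t)=F(v_0+t,u_0+\gamma t)$.

### Proof of Proposition 1

By (5) with $m=0$, each skew tent sends the uniform law to the uniform law. Integrating first in $u$ shows that $F$ sends Lebesgue measure on $\mathbb T^2$ to $\pi_0$, for every $a,b,\omega$. This proves the first claim.

Each summand of $\omega$ is $C^1$ with Lipschitz derivative, because its value and derivative vanish at the dyadic endpoints. Summing geometric series gives
$$\|\omega\|_\infty\le1/56,\qquad\|\omega'\|_\infty\le\pi/24,\qquad\|\omega''\|_\infty\le\pi^2/4 .$$
Hence $|\dot z_1|\le3$ and $|\dot z_2|\le3(\gamma+\pi/8)$, so the speed is below $7$. Between reflections, $\ddot z_1=0$ and $|\ddot z_2|\le27\pi^2/4<67$ almost everywhere.

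The argument of $\Lambda_b$ in (2) is strictly increasing, and it gains at most $\gamma T+1/28$ on $[0,T]$. The number of reflections is therefore at most $2(T+1)+2(\gamma T+29/28)\le6T+5$. ∎

The next two appendices use the following standard estimate.

**Lemma 1 (Small divisors).** For $M>0$ and $0<K\le\infty$,
$$\sum_{0<|n|\le M}\min\{K,\langle n\gamma\rangle^{-1}\}^2\le120\,M\min\{M,K\}.$$

*Proof.* Let $n\ne0$ and let $m$ be the integer nearest $n\gamma$. Then
$$1\le|m^2-mn-n^2|=|m-n\gamma|\,|m-n\gamma+n\sqrt5|\le3|n|\langle n\gamma\rangle .$$
Thus the points $n\gamma\in\mathbb T$ with $|n|\le M$, which include $0$, are $1/(6M)$-separated. The sum is at most $2\sum_{k\ge1}\min\{K,6M/k\}^2$. This is at most $12\pi^2M^2$, and comparison with an integral also bounds it by $24MK$. ∎

From now on, for a function $\phi$ on $Q$, write
$$R_T(\phi)=\int_0^T\phi(\mathbf z(t))\,dt-T\int\phi\,d\pi_0 .$$
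For Borel $\phi\in L^2(Q)$, this is almost surely well defined by Proposition 1 and Fubini's theorem.

## Appendix B: Proof of Theorem 1

It suffices to prove that every complex Borel $\phi\in L^2(Q)$ satisfies
$$
\mathbb E|R_T(\phi)|^2\le196\operatorname{Var}_{\pi_0}(\phi),\tag{6}
$$
and then take $\phi=\varphi\circ G$. Assume $\phi$ has mean zero. Then $\Phi=\phi\circ F$ has mean zero and $\|\Phi\|_2=\|\phi\|_2$.

**Step 1: Average over the phases.** As a function of $(v_0,u_0)$, the remainder $R_T(\phi)$ has Fourier coefficients $\hat\Phi(m,n)\int_0^Te((m+n\gamma)t)\,dt$. Parseval's identity gives
$$
\mathbb E_{v_0,u_0}|R_T(\phi)|^2\le\frac1{\pi^2}\sum_{(m,n)\ne0}\frac{|\hat\Phi(m,n)|^2}{(m+n\gamma)^2}.
$$
The terms with $|m+n\gamma|>1/2$ contribute at most $4\|\phi\|_2^2/\pi^2$. In every other term, $n\neq0$ and $m$ is the integer $m_n$ nearest $-n\gamma$. Note that $|m_n|\ge\gamma|n|-\frac12\ge|n|$.

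**Step 2: Average over the skews.** For real $\eta,\zeta$, put
$$
\tilde\phi(y_1,\zeta)=\int_0^1\phi(y_1,y_2)e(-\zeta y_2)\,dy_2,\qquad
\mathcal E(\zeta)=\int_0^1|\tilde\phi(y_1,\zeta)|^2dy_1,
$$
$$
J_n(\eta,\zeta)=\int_0^1\tilde\phi(y_1,\zeta)\,e(n\omega(y_1))\,e(-\eta y_1)\,dy_1 .
$$
By Plancherel's theorem,
$$\int_{\mathbb R}\mathcal E(\zeta)\,d\zeta=\|\phi\|_2^2,\qquad\int_{\mathbb R}|J_n(\eta,\zeta)|^2d\eta=\mathcal E(\zeta).$$
In the integral defining $\hat\Phi(m,n)$, substitute $u'=u+\omega(\Lambda_av)$ and apply (5) in both variables. This gives
$$
\hat\Phi(m,n)=\sum_{A\in\{a,a-1\}}\ \sum_{B\in\{b,b-1\}}|A||B|\,J_n(mA,nB).
$$
The weights $|A||B|$ sum to one, and $J_n$ does not depend on $a$ or $b$. For any $h\ge0$,
$$
\mathbb E_a\sum_A|A|h(A)=3\int_{1/3\le|A|\le2/3}|A|h(A)\,dA\le2\int_{1/3\le|A|\le2/3}h(A)\,dA,
$$
and the same holds for $b$. For $mn\ne0$, Jensen's inequality and the substitutions $\eta=mA$, $\zeta=nB$ therefore yield
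$$
\mathbb E_{a,b}|\hat\Phi(m,n)|^2\le\frac4{|mn|}\int_{|n|/3\le|\zeta|\le2|n|/3}\mathcal E(\zeta)\,d\zeta .
$$

**Step 3: Sum the resonant terms.** Since $|m_n|\ge|n|$,
$$
\mathbb E\sum_{n\ne0}\frac{|\hat\Phi(m_n,n)|^2}{\langle n\gamma\rangle^2}
\le4\int_{\mathbb R\setminus\{0\}}\mathcal E(\zeta)\sum_{3|\zeta|/2\le|n|\le3|\zeta|}\frac1{n^2\langle n\gamma\rangle^2}\,d\zeta .
$$
Apply Lemma 1 with $M=3|\zeta|$ and $K=\infty$. As $n^2\ge M^2/4$, the inner sum is at most $480$. Together with Step 1, this gives
$$\mathbb E|R_T(\phi)|^2\le\frac{4+1920}{\pi^2}\|\phi\|_2^2\le196\|\phi\|_2^2 .\qquad∎$$

## Appendix C: Proof of Theorem 2

**Lemma 2 (Cancellation from the bend).** There is an absolute constant $C_1$ such that, for every nonrandom complex $q\in L^2[0,1]$ and every $|n|\ge16$,
$$
\Pr\Big(\Big|\int_0^1q(y)e(n\omega(y))\,dy\Big|>C_1|n|^{-1/32}\|q\|_2\Big)\le4e^{-|n|^{1/8}/3}.
$$

*Proof.* Assume $\|q\|_2=1$, and choose $i\ge1$ with $16^i\le|n|<16^{i+1}$. Throughout the proof, condition on all $\xi_{i',l}$ with $i'\ne i$. The integral is then a sum $X=\sum_lX_l$ of independent contributions from the intervals $I_l=[l2^{-i},(l+1)2^{-i})$.

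We first bound the mean. For $\xi$ uniform on $[-1,1]$ and $s\ne0$,
$$|\mathbb E\,e(s\xi)|\le\min\{1,|2\pi s|^{-1}\}\le|2\pi s|^{-1/8}.$$
Use this with $s=n8^{-i-1}\sin^2(\pi2^iy)$. Since $|n|8^{-i-1}\ge2^i/8$, Cauchy–Schwarz gives
$$|\mathbb EX|\le C2^{-i/8}\int_0^1|q(y)|\,|\sin(\pi2^iy)|^{-1/4}dy\le C2^{-i/8}.$$

Next, $|X_l|\le\beta_l:=\int_{I_l}|q|$, and $\sum_l\beta_l^2\le2^{-i}$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\Pr\big(|X-\mathbb EX|>2\cdot2^{-i/4}\big)\le4\exp(-2^{i/2}/2).$$
The claim follows from $2^i>|n|^{1/4}/2$. ∎

For continuous real $\phi$ on $Q$, let $[\phi]$ be the larger of $\max\phi-\min\phi$ and the Lipschitz constant of $\phi$ in $y_2$.

**Lemma 3 (Latent remainder).** Suppose $[\phi]<\infty$. For every realization and every $T>0$,
$$|R_T(\phi)|\le C[\phi]\sqrt{\ln(T+3)}.$$
Moreover, with probability at least $1-\alpha$,
$$\sup_{T>0}|R_T(\phi)|\le C[\phi]\sqrt{\ln\ln(16/\alpha)}.$$

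*Proof.* Normalize so that $\phi$ has mean zero and $[\phi]=1$. Then $|\phi|\le1$, so times $T\le2$ are trivial. Let $T>2$.

**Step 1: Reduce to complete cycles.** Let $t_0=1-v_0$ and $K=\lfloor T-t_0\rfloor\ge1$. Define
$$g(u)=\int_0^1\phi\big(F(v,u+\gamma v)\big)\,dv .$$
Discarding the two incomplete cycles gives
$$|R_T(\phi)|\le2+\Big|\sum_{k=0}^{K-1}g(u_0+\gamma t_0+k\gamma)\Big| .$$
The function $g$ has mean zero. It is Lipschitz on $\mathbb T$, so its Fourier series converges absolutely. Summing geometric series,
$$
|R_T(\phi)|\le2+\sum_{n\ne0}|\hat g(n)|\min\{K,\langle n\gamma\rangle^{-1}\}.\tag{7}
$$

**Step 2: Compute the coefficients.** Put $p_n(y)=\int_{\mathbb T}\phi(y,\Lambda_bu)e(-nu)\,du$. The function $u\mapsto\phi(y,\Lambda_bu)$ is 3-Lipschitz, so Parseval's identity gives
$$\sum_nn^2\|p_n\|_2^2\le\frac9{4\pi^2}\le1 .$$
Integrating first in $u$ and then splitting at $v=a$,
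$$
\hat g(n)=\int_0^1p_n(\Lambda_av)\,e\big(n\gamma v+n\omega(\Lambda_av)\big)\,dv=\int_0^1q_n(y)\,e(n\omega(y))\,dy,
$$
where
$$q_n(y)=p_n(y)\big[a\,e(n\gamma ay)+(1-a)\,e\big(n\gamma(1-(1-a)y)\big)\big].$$
The function $q_n$ does not depend on $\omega$, and $|q_n|\le|p_n|$. In particular, $|\hat g(n)|\le\|p_n\|_2$.

**Step 3: The deterministic bound.** For $j\ge0$, let $\mathcal N_j=\{n:2^j\le|n|<2^{j+1}\}$ and $s_j^2=\sum_{n\in\mathcal N_j}n^2\|p_n\|_2^2$. Then $\sum_js_j^2\le1$. Cauchy–Schwarz and Lemma 1 give
$$
\sum_{n\in\mathcal N_j}\|p_n\|_2\min\{K,\langle n\gamma\rangle^{-1}\}\le22\,s_j\min\{1,K2^{-j}\}^{1/2}.\tag{8}
$$
Since $\sum_j\min\{1,K2^{-j}\}\le\log_2K+3$, a second application of Cauchy–Schwarz bounds (7) by $2+22\sqrt{\log_2K+3}$.

**Step 4: The time-uniform bound.** Condition on $a,b$ and apply Lemma 2 to each $q_n$. For an integer $J\ge4$, the inequalities
$$|\hat g(n)|\le C_1|n|^{-1/32}\|p_n\|_2\qquad\text{for all }|n|\ge2^J$$
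hold outside an event of probability at most
$$\sum_{|n|\ge2^J}4e^{-|n|^{1/8}/3}\le C\exp(-2^{J/8}/6).$$
This is at most $\alpha$ for some $J\le C\ln\ln(16/\alpha)$. The exceptional event does not depend on $T$. Outside it, (7) and (8) give, for all $T>2$,
$$
|R_T(\phi)|\le2+22\sum_{j<J}s_j+22C_1\sum_{j\ge J}2^{-j/32}s_j\le C\sqrt J .\qquad∎
$$

*Proof of Theorem 2.* Apply Lemma 3 to $\phi=\varphi\circ G$, for which $[\phi]\le L_*L_\varphi$. The deterministic bound holds for all $\varphi$ at once, which gives (a). The smaller of the two bounds gives (b). ∎

## Appendix D: Proof of Theorem 3

Let $\sigma$ be the occupancy measure of $t\mapsto\mathbf z(H^{-1}(t))$ on $[0,T]$, minus $w\pi_0$. Then $G_\#\sigma=\mu_T^w-\nu$.

**Step 1: Reduce to a deterministic latent time.** For bounded Borel $\phi$, the substitution $t=H(s)$ gives
$$T\int\phi\,d\sigma=\int_0^{H^{-1}(T)}(\phi w)(\mathbf z(s))\,ds-T\int\phi w\,d\pi_0 .$$
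Since $w\ge0$, replacing the upper limit by $T$ changes the first integral by at most $\|\phi\|_\infty|H(T)-T|$. Also $H(T)-T=R_T(w)$. Hence
$$
T\Big|\int\phi\,d\sigma\Big|\le|R_T(\phi w)|+\|\phi\|_\infty|R_T(w)|.\tag{9}
$$
By (6) and Minkowski's inequality,
$$
\Big(\mathbb E\Big|\int\phi\,d\sigma\Big|^2\Big)^{1/2}\le\frac{28\|\phi\|_\infty\|w\|_2}T.\tag{10}
$$
Taking $\phi=\varphi\circ G$ proves (a).

**Step 2: Pass to the Wasserstein distance.** Extend a 1-Lipschitz function $\phi$ on $Q$, by reflection, to a 1-Lipschitz $2\mathbb Z^2$-periodic function. Its Fourier expansion $\sum_kc_ke^{i\pi k\cdot y}$ satisfies $\sum_k\pi^2|k|^2|c_k|^2\le1$.

Convolution with a Gaussian of covariance $T^{-2}I$ changes $\phi$ by at most $\sqrt2/T$ and multiplies $c_k$ by $e^{-\pi^2|k|^2/(2T^2)}$. The measure $\sigma$ has mass zero and total variation at most $2$. Cauchy–Schwarz therefore gives
$$
\Big|\int\phi\,d\sigma\Big|\le\frac{2\sqrt2}T+\Big(\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{e^{-\pi^2|k|^2/T^2}}{\pi^2|k|^2}\Big|\int e^{i\pi k\cdot y}\,d\sigma\Big|^2\Big)^{1/2}.
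$$
The right side does not depend on $\phi$, so $L$ times it bounds $W_1(\mu_T^w,\nu)$. Apply (10) to each exponential and use
$$\sum_{k\ne0}|k|^{-2}e^{-\pi^2|k|^2/T^2}\le C\ln(T+3).$$
This proves (b).

**Step 3: Lipschitz clocks.** Take $\phi=\varphi\circ G-\varphi(G(0))$. Both $[\phi w]$ and $\|\phi\|_\infty[w]$ are at most $2L_*L_\varphi(\|w\|_\infty+\operatorname{Lip}w)$. Apply Lemma 3 to the two terms of (9), allowing failure probability $\alpha/2$ for each. Since $\ln\ln(32/\alpha)\le2\ln\ln(16/\alpha)$, this proves (c). ∎

## Appendix E: Proof of Theorem 4

Write $|\cdot|$ for the area of a planar set, and put
$$\mathcal D_t(\varphi)=\int_0^t\varphi(\mathbf x(s))\,ds-t\int\varphi\,df .$$

**Step 1: Triangles and hat functions.** Choose $\lambda>0$ so that the set $E$ on which the absolutely continuous part of $f$ has density at least $\lambda$ has positive area. By the Lebesgue density theorem, some equilateral triangle $\Delta_0$ satisfies $|\Delta_0\setminus E|\le|\Delta_0|/192$. Let $r$ be its side length.

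Starting from $\Delta_0$, repeatedly divide each triangle into nine congruent equilateral triangles. Generation $j$ consists of $9^j$ triangles of side $h_j=r3^{-j}$.

In a generation-$j$ triangle $\Delta$, the six children touching the centre form a regular hexagon. Let $\psi_\Delta$ be the distance to the complement of this hexagon. This function has the following properties:

- it is 1-Lipschitz and affine on each child of $\Delta$;
- it vanishes outside the interior of $\Delta$, so $\int_\Delta\nabla\psi_\Delta=0$;
- it is at least $h_j/(4\sqrt3)$ on a set of area $|\Delta|/6$.

Call $\Delta$ *heavy* if $|\Delta\setminus E|\le|\Delta|/12$. In each generation, at most $1/16$ of the triangles are not heavy. A heavy triangle satisfies
$$
\int\psi_\Delta\,df\ge\lambda\,\frac{h_j}{4\sqrt3}\,\frac{|\Delta|}{12}\ge\frac{\lambda h_j|\Delta|}{100}.\tag{11}
$$

**Step 2: Most triangles carry an error at most times.** Let $n\ge1$ satisfy
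$$
3^{n+2}\le512\,\bar vT/r.\tag{12}
$$
Fix $j$ with $3\le j\le n+2$. Then $\tau_j:=r^2/(512\bar vh_j)\le T$. Divide $[0,T]$ into $M=\lceil T/\tau_j\rceil$ windows of equal length $\tau\in[\tau_j/2,\tau_j]$.

An arc of length at most $h_j$ lies in a disc of radius $h_j/2$. The generation-$j$ triangles meeting it lie in a disc of radius $3h_j/2$, so there are at most $\lfloor9\pi/\sqrt3\rfloor=16$ of them. After filling any jumps with segments, a path of length $\ell$ therefore meets at most $16(1+\ell/h_j)$ triangles.

Summing over windows, the fraction of window–triangle pairs in which a visit occurs is at most
$$
\frac{16(M+\bar vT/h_j)}{M9^j}=\frac{16}{9^j}+\frac{16\bar v\tau h_j}{r^2}\le\frac1{16}.
$$

Suppose $\Delta$ is heavy and is not visited in a window. On that window, $t\mapsto\mathcal D_t(\psi_\Delta)$ is affine with slope $-\int\psi_\Delta\,df$. By (11), outside a subinterval of length at most $\tau/16$,
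$$
|\mathcal D_t(\psi_\Delta)|\ge\frac{\lambda h_j|\Delta|}{100}\cdot\frac\tau{32}\ge\kappa|\Delta|,\qquad\kappa:=10^{-7}\lambda r^2/\bar v .
$$

Let $\beta_j(t)$ be the fraction of generation-$j$ triangles with $|\mathcal D_t(\psi_\Delta)|<\kappa|\Delta|$. The non-heavy triangles, the visited pairs and the excluded subintervals each contribute at most $1/16$ to its time average. That average is thus below $1/4$. By Markov's inequality,
$$
\frac1n\sum_{j=3}^{n+2}\beta_j(t)\le\frac12\tag{13}
$$
on a set of times of measure at least $T/2$.

**Step 3: Combine the scales.** Fix $t$ satisfying (13). We construct functions $\Psi_j$ that are affine on every generation-$j$ triangle, starting with $\Psi_3=0$. Call a generation-$j$ triangle *active* if $\|\nabla\Psi_j\|\le2\sqrt n$ on it. Define
$$
\Psi_{j+1}=\Psi_j+\sum_{\Delta\text{ active in generation }j}\operatorname{sign}\big(\mathcal D_t(\psi_\Delta)\big)\,\psi_\Delta,\qquad\Psi=\Psi_{n+3}.
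$$
The function never changes again on an inactive triangle, since all its descendants are inactive. Each step changes the gradient by at most $1$. As $\Psi$ is continuous and piecewise affine, it is Lipschitz on $\mathbb R^2$ with constant at most $2\sqrt n+1\le3\sqrt n$.

On each generation-$j$ triangle $\Delta$, the gradient $\nabla\Psi_j$ is constant and $\nabla\psi_\Delta$ has mean zero. Hence
$$\int\|\nabla\Psi_{j+1}\|^2\le\int\|\nabla\Psi_j\|^2+|\Delta_0|,$$
and so $\int\|\nabla\Psi\|^2\le n|\Delta_0|$. On every inactive triangle, $\|\nabla\Psi\|>2\sqrt n$. The union of all inactive triangles therefore has area at most $|\Delta_0|/4$. By (13),
$$
\mathcal D_t(\Psi)=\sum_{j=3}^{n+2}\ \sum_{\Delta\text{ active}}|\mathcal D_t(\psi_\Delta)|
\ge\kappa|\Delta_0|\sum_{j=3}^{n+2}\Big(\frac34-\beta_j(t)\Big)\ge\frac{\kappa|\Delta_0|n}4 .
$$

Let $\mathcal F_n$ consist of all 1-Lipschitz functions of the form $(3\sqrt n)^{-1}\sum_\Delta\epsilon_\Delta\psi_\Delta$, where $\epsilon_\Delta\in\{0,\pm1\}$ and $\Delta$ ranges over generations $3,\dots,n+2$. This family does not depend on the path. It has at most $\exp(9^{n+3})$ elements, and it contains $\Psi/(3\sqrt n)$. With $c_0=\kappa|\Delta_0|/12$, we have shown that
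$$
\max_{\varphi\in\mathcal F_n}\mathcal D_t(\varphi)\ge c_0\sqrt n\tag{14}
$$
on a set of times of measure at least $T/2$.

**Step 4: Proof of (a).** Take the largest $n$ satisfying (12). For large $T$ it is at least $\frac12\ln T$. The left side of (14) is at most $tW_1(\mu_t,f)$, which proves (a).

**Step 5: Proof of (b).** Take the largest $n$ satisfying both (12) and
$$9^{n+3}<\ln\frac1{4\alpha}.$$
If $T_0$ is large enough and $\alpha_0$ is a small enough absolute constant, such an $n$ exists and $n\ge\Gamma(T,\alpha)/4$.

Let $p(t)$ be the probability of (14). By Fubini's theorem, $\int_0^Tp(t)\,dt\ge T/2$. Since $p\le1$, we have $p(t)\ge1/4$ on a set of measure at least $T/3$. At each such $t$, the union bound gives a nonrandom $\varphi\in\mathcal F_n$ with
$$
\Pr\big(\mathcal D_t(\varphi)\ge c_0\sqrt n\big)\ge\tfrac14\exp(-9^{n+3})>\alpha .
$$
Dividing by $t$ proves (b). Both parts hold with $c=c_0/2$. ∎
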